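# THE SHRINKING PROJECTION ALGORITHM CAN BE ALMOST EXPONENTIALLY SLOW IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the speed of the inertial shrinking projection algorithm depends on the dimension $d$ when the forward–backward mapping is a contraction. For small inertial parameters, zero included, and large $d$, the worst-case number of iterations per digit of accuracy lies between $\exp(cd/\ln d)$ and $\exp(c'd)$, where the constants depend only on the contraction factor. The lower bound holds for unconstrained smooth strongly convex minimization with condition number arbitrarily close to one. It excludes every iteration bound that is polynomial in $d$ and in the number of digits. For prescribed inertial parameters in $(0,\bar\delta]$ with $\bar\delta<1$, we prove an asymptotic lower bound of the same order on a polyhedral cone, with suitable starting points and a contraction factor depending only on $\bar\delta$.

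**Keywords.** Shrinking projection method; Inertial algorithm; Variational inclusion problem; Linear convergence; Iteration complexity.

## 1. INTRODUCTION

Throughout, $C$ is a nonempty closed convex subset of the Euclidean space $\mathbb R^d$, and $P_C$ is the metric projection onto it. A mapping is a *$q$-contraction* if it is $q$-Lipschitz with $q<1$. Let $S,T$ be nonexpansive mappings of $\mathbb R^d$ and let $B$ be maximal monotone, with resolvent $J^B_\mu$. Let $A$ be $\chi$-inverse strongly monotone, that is, $\langle Ax-Ay,x-y\rangle\ge\chi\|Ax-Ay\|^2$ for all $x,y$. We look for a point of
$$\Upsilon=C\cap(A+B)^{-1}(0)\cap\operatorname{Fix}(S)\cap\operatorname{Fix}(T).$$
Such a point solves both a monotone variational inclusion and the hierarchical fixed point problem of Moudafi and Maingé [1].

In 2008, Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method, which projects the starting point onto the intersection of all half-spaces found so far. In 2020, Tan and Xu [3, Algorithm (4.1)] gave the following inertial version, with $C_0=C$, $x_{-1},x_0\in C$, $\psi_n,\nu_n\in(0,1)$ and $\mu\in(0,2\chi)$:
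$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=(1-\psi_n)w_n+\psi_n\big(\nu_nSw_n+(1-\nu_n)Tw_n\big),\\ z_n=Vy_n,\qquad V:=J^B_\mu(I-\mu A),\\ C_{n+1}=\{x\in C_n:\|z_n-x\|\le\|w_n-x\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}\tag{1.1}$$
They proved strong convergence to $P_\Upsilon x_0$, without a rate. From their experiments they concluded that the method is efficient and that the dimension does not affect its performance [3, Remark 5.1]. Yet in their Example 5.2, where $V$ is a constant mapping, it takes $16$, $66$, $188$ and $734$ iterations in dimensions $2$, $5$, $10$ and $20$. This raises a question: when $V$ is a contraction, is the number of iterations at least polynomial in the dimension and in the number of digits?

We show that it is not. The main results are as follows.

* If $V$ is a $q$-contraction, $\Upsilon\neq\emptyset$, $x_{-1}=x_0$ and $|\delta_n|\le(1-q)^2/32$, then (1.1) converges linearly, with $O((17/(1-q))^d)$ iterations per digit (Theorem 3.1).
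* Let $q\in(0,1)$, let $d$ be large, and prescribe $|\delta_n|\le q/150$. Then some unconstrained convex minimization problem with condition number at most $(1+q)/(1-q)$ requires $\exp(cd/\ln d)$ iterations per digit, on average, beyond the first $c'd^5$ digits (Theorem 5.1). This includes the method without inertia.
* Let $d$ be large and prescribe $0<\delta_n\le\bar\delta<1$, for instance the value $0.4$ used in [3]. An asymptotic lower bound of the same order holds on a polyhedral cone, for suitable $x_{-1},x_0$ and a contraction factor depending only on $\bar\delta$ (Theorem 6.1).

The closest earlier lower bound known to us concerns Kelley's cutting-plane method [4]. A classical example, usually attributed to Nemirovski, makes that method exponentially slow [5, Section 3.3.2]; see [6] for remedies. The example uses a nonsmooth function and unfavorable choices among the many solutions of each subproblem. In (1.1) every subproblem has one solution, and for small $q$ every cut is close to the bisector between the current point and the solution. On the positive side, Pang [7] obtained finite or superlinear convergence of related half-space methods under geometric assumptions.

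Our construction makes the projections traverse an exponentially large tree, in the spirit of the Klee–Minty example [8]. It borrows the lexicographic idea of Dantzig, Orden and Wolfe [9] and the tree codes of Schulman [10]. Each step in the tree is a shallow cut, which we write as the sum of two deep cuts with almost opposite normals. The tree code keeps old cuts from obstructing later steps.

Section 2 collects the tools, and Section 3 proves the upper bound. Section 4 contains the main construction. Sections 5 and 6 derive the two lower bounds.

## 2. PRELIMINARIES

Constants in $O(\cdot)$ are absolute, and constants in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$. For $p\ne0$, put
$$H(p)=\{x:\|x\|\le\|x-p\|\}=\{x:\langle p,x\rangle\le\|p\|^2/2\}.$$
We call $p$ the *pole* of this half-space. The following facts will be used.

1. $H(p)$ contains the ball of radius $\|p\|/2$ about $0$. If $b>0$, the half-space $\langle g,x\rangle\le b$ has pole $2bg/\|g\|^2$.
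2. If a closed half-space $H$ meets a closed convex set $\Omega$ and $P_\Omega u\notin H$, then $P_{\Omega\cap H}u$ lies on the boundary of $H$.
3. A point $x$ of a polyhedron is the projection of $u$ if $u-x$ is a nonnegative combination of the outer normals of the constraints active at $x$.
4. Let $V$ be a $q$-contraction with $V0=0$. Then $A=I-V$ is $\frac1{1+q}$-inverse strongly monotone, since $\|v\|\le q\|a\|$ implies
$$(1+q)\langle a-v,a\rangle-\|a-v\|^2=q\|a\|^2+(1-q)\langle v,a\rangle-\|v\|^2\ge0.$$
With $S=T=I$, $B=0$, $\mu=1$ and $0\in C$, algorithm (1.1) has $z_n=Vw_n$ and $\Upsilon=\{0\}$. We call this *the instance defined by $V$*.

**Lemma 2.1** (Kirszbraun [11]). *A $q$-Lipschitz mapping from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a $q$-Lipschitz extension to $\mathbb R^d$.*

**Lemma 2.2** (Hoeffding [12]). *The mean of $D$ independent random variables with values in $[0,1]$ deviates from its expectation by $t>0$ or more with probability at most $2\exp(-2Dt^2)$.*

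A *word* $\sigma$ is a finite sequence of letters $\sigma(i)\in\{1,2\}$. Its length is $|\sigma|$, and $\sigma|i$ is its prefix of length $i$. The next lemma is a form of Schulman's tree code theorem [10]. We include a standard proof.

**Lemma 2.3.** *For every $k$, the nonempty words of length at most $k$ admit labels $\Gamma(\sigma)\in\mathbb Z_{100}$ with the following property. If $\sigma,\pi$ have length $j$ and first differ at position $j-r+1$, then $\Gamma(\sigma|i)\ne\Gamma(\pi|i)$ for more than $r/2$ of the indices $j-r<i\le j$.*

*Proof.* Put $\Gamma(\sigma)=\sum_i\sigma(i)\gamma_{|\sigma|-i}$, with independent uniform $\gamma_0,\gamma_1,\ldots\in\mathbb Z_{100}$. The $r$ label differences depend only on the $r$ letter differences, which have $3^{r-1}$ patterns up to sign. For each pattern the label differences are independent and uniform, by triangularity. At least half of them vanish with probability at most $2^r100^{-r/2}=5^{-r}$. Finally, $\sum_{r\ge1}3^{r-1}5^{-r}<1$. ∎

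An *$\eta$-run* consists of points $x_n$ and poles $p_n$, $n\ge0$, such that
$$x_{n+1}=P_{H(p_0)\cap\dots\cap H(p_n)}\,x_0,\qquad\|p_n-x_n\|\le\eta\|p_n\|.$$

**Lemma 2.4.** *Let $q\in(0,1)$, $\eta=q/150$ and $|\delta_n|\le\eta$. For every $\eta$-run with $x_n\to0$, there is a function $\varphi$ whose gradient $V$ is a $q$-contraction with $V0=0$, such that the instance defined by $V$, with $C=\mathbb R^d$ and $x_{-1}=x_0$, generates $\{x_n\}$.*

*Proof.* Let $m>n$ and $D=\|x_m-p_n\|$. Since $x_m\in H(p_n)$, we have $\|x_m\|\le D$ and $\|p_n\|\le2D$. Hence
$$\|x_m-x_n\|\ge(1-2\eta)D\ge\tfrac14(\|x_m\|+\|x_n\|).\tag{2.1}$$
For $m=n+1$, fact 2 gives $D=\|x_{n+1}\|$, so $\|x_{n+1}-x_n\|\le(1+2\eta)\|x_{n+1}\|$. With $w_n$ as in (1.1), it follows that
$$\|w_n-x_n\|\le1.1\eta\|x_n\|,\qquad\|w_n-p_n\|\le2.2\eta\|x_n\|.$$
In particular, $w_n\notin H(p_n)$. Let $z_n$ be the reflection of $w_n$ in the boundary of $H(p_n)$. Then $H(p_n)=\{x:\|z_n-x\|\le\|w_n-x\|\}$ and $\|z_n\|=\|w_n-p_n\|$.

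By (2.1), the balls with centers $w_n$ and radii $r_n=\|x_n\|/5$ are disjoint. They miss the origin and accumulate only there. On the $n$th ball, put
$$\varphi(x)=\langle z_n,x-w_n\rangle\big(1-\|x-w_n\|^2/r_n^2\big)^2,$$
and put $\varphi=0$ elsewhere. Then $\nabla\varphi(w_n)=z_n$, and $\varphi$ and $\nabla\varphi$ vanish on the boundary spheres.

On the unit ball, the first and second derivatives of $(1-\|\cdot\|^2)^2$ have norms at most $2$ and $8$. Thus $\|\nabla^2\varphi\|\le12\|z_n\|/r_n\le132\eta<q$ inside each ball. Therefore $\nabla\varphi$ is $q$-Lipschitz and vanishes at $0$. ∎

## 3. LINEAR CONVERGENCE OF THE SHRINKING PROJECTION ALGORITHM

**Theorem 3.1.** *Assume that $V$ is a $q$-contraction, $x^*\in\Upsilon$, $x_{-1}=x_0$ and $|\delta_n|\le(1-q)^2/32$. Put $K=\lfloor(17/(1-q))^d\rfloor$. Then the sequence defined by (1.1) satisfies*
$$\|x_n-x^*\|\le2^{1-n/(2K)}\|x_0-x^*\|,\qquad n\ge0.$$

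*Proof.* Translate so that $x^*=0$, and put $\theta=(1-q)/2$. Since $\|z_n\|\le q\|y_n\|\le q\|w_n\|$, the half-space $H_n$ added at step $n$ contains the ball of radius $\theta\|w_n\|$ about $0$, and $\operatorname{dist}(w_n,H_n)\ge\theta\|w_n\|$. In particular, $0\in C_n$ for all $n$. If some iterate is $0$, so are all later ones. We therefore consider only nonzero iterates.

**Step 1.** We show by induction that $\|w_n-x_n\|\le\frac\theta4\|x_n\|$.

This holds for $n=0$. If it holds for $n$, then $\|w_n\|\ge\frac78\|x_n\|$ and
$$\operatorname{dist}(x_n,H_n)\ge\tfrac\theta2\|x_n\|.\tag{3.1}$$
By fact 2, $\|x_{n+1}\|\ge\theta\|w_n\|\ge\frac78\theta\|x_n\|$. Hence $\|x_{n+1}-x_n\|\le\frac2\theta\|x_{n+1}\|$. As $|\delta_{n+1}|\le\theta^2/8$, the claim holds for $n+1$.

**Step 2.** We count the iterates in a shell.

By (3.1), the iterates with $\rho<\|x_n\|\le2\rho$ are $\theta\rho/2$-separated. A volume comparison bounds their number by $(1+8/\theta)^d$, and hence by $K$. Given $n$, there is therefore $i\le n$ with $\|x_i\|\le2^{-\lfloor n/K\rfloor}\|x_0\|$. Since $0\in C_n\subset C_i$,
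$$\|x_n\|^2\le\|x_0\|^2-\|x_n-x_0\|^2\le\|x_0\|^2-\|x_i-x_0\|^2\le2\|x_0\|\|x_i\|\le2^{2-n/K}\|x_0\|^2.\qquad∎$$

## 4. PLANS FOR THE PROJECTION STEP

A *constraint* is an affine function $\ell$, read as the inequality $\ell\le0$. A *position* for a finite family of constraints consists of:

* a feasible point at which the active constraints have linearly independent gradients;
* a *list* $(G_1,G_2,\dots)$ that partitions the active constraints into nonempty *groups*;
* a positive *weight* for each active constraint, equal to $1$ unless stated otherwise.

We write $g(G)$ for the weighted sum of the gradients in a group $G$.

A *plan* consists of an initial family $\mathcal L_1$, further constraints $\ell_1,\dots,\ell_{N-1}$ called *cuts*, and positions $\bar x_n$ for the families $\mathcal L_n=\mathcal L_1\cup\{\ell_1,\dots,\ell_{n-1}\}$, $1\le n\le N$. Every step must be a *pivot*. This means that, for some $j$, the lists $(G_i)$ at $\bar x_n$ and $(G_i')$ at $\bar x_{n+1}$ share their first $j-1$ weighted groups, $\ell_n\in G_j'$, and
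$$g(G_j')=\alpha\,g(G_j)+\sum_{\ell\in G_1\cup\dots\cup G_{j-1}}\gamma_\ell\nabla\ell\qquad\text{for some }\alpha>0,\ \gamma_\ell\in\mathbb R.\tag{4.1}$$
The groups after the $j$th may change arbitrarily.

Two parameters control the accuracy needed to realize a plan. Members of $\mathcal L_1$ have *rank* $0$. The rank of $\ell_n$ is one more than the largest rank of the other constraints that occur in (4.1) with nonzero coefficient.

The plan has *size at most* $\Lambda$ if $\Lambda\ge2$, the dimension is at most $\Lambda$, and the following hold at every position:

* the point and all gradients have norm at most $\Lambda$, and the weights lie in $[1/\Lambda,\Lambda]$;
* inactive constraints have value at most $-1/\Lambda$;
* every combination of active gradients satisfies $\sum|\lambda(\ell)|\le\Lambda\|\sum\lambda(\ell)\nabla\ell\|$.

The next lemma shows that, after a slight tilt of the cuts, a plan is followed by the projections of a distant point.

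**Lemma 4.1.** *Consider a plan in $\mathbb R^d$ of size at most $\Lambda$ and ranks at most $r$, where $r\ge1$. Suppose that its first list begins with $\{\ell_0\}$, of weight $1$, where $\nabla\ell_0=e$ is a unit vector. Let $R\ge\Lambda^{40dr}$. Then there are vectors $\xi_0,\dots,\xi_{N-1}$ of norm at most $1/\Lambda$ with the following property. After $\langle\xi_i,\cdot\rangle$ is added to each $\ell_i$, the projection $x_n$ of $Re$ onto the polyhedron defined by $\mathcal L_n$ satisfies $\|x_n-\bar x_n\|\le1/\Lambda$ for $1\le n\le N$.*

*Proof.* Put $\rho=R^{1/d}\ge\Lambda^{40r}$.

**Step 1.** We construct multipliers.

To the $j$th group of the $n$th list we attach a function $\lambda_n^j$ on the constraints. It vanishes outside $G_1\cup\dots\cup G_j$, and on $G_j$ it is a positive multiple of the weights.

For $n=1$, take the weights on $G_j$ and zero elsewhere. At a pivot with index $j$, keep the functions with smaller index and define those with larger index afresh, as for $n=1$. Obtain $\lambda^j_{n+1}$ by adding to $\lambda_n^j$ the multiple of the linear relation (4.1) that replaces $G_j$ by $G_j'$. Then
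$$\sum(\lambda^j_{n+1}-\lambda^j_n)(\ell)\nabla\ell=0.\tag{4.2}$$

Consequently, $\sum\lambda_n^j(\ell)\nabla\ell$ always equals $g(G)$ for a group $G$ that has stood directly behind the same first $j-1$ groups. This vector has norm at most $\Lambda^3$. Its distance from the span of the gradients in those $j-1$ groups is at least $\Lambda^{-2}$. Hence $\sum|\lambda_n^j(\ell)|\le\Lambda^4$, the multiple of the weights is at least $\Lambda^{-5}$, and $\lambda_n^j\ge\Lambda^{-6}$ on $G_j$.

Put $\lambda_n=\sum_j\rho^{d+1-j}\lambda_n^j$. A list has at most $d$ groups, so
$$\lambda_n\ge\tfrac12\Lambda^{-6}\rho^{d+1-j}\ge1\quad\text{on }G_j.\tag{4.3}$$

**Step 2.** We choose and bound the tilts.

Write $\tilde\ell_i=\ell_i+\langle\xi_i,\cdot\rangle$, and $\tilde\ell=\ell$ for the other constraints. Since $\lambda_n(\ell_{n-1})>0$, the equations
$$Re-\bar x_n=\sum\lambda_n(\ell)\nabla\tilde\ell,\qquad1\le n\le N,\tag{4.4}$$
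determine $\xi_0,\dots,\xi_{N-1}$ successively. The first equation gives $\|\xi_0\|\le(\Lambda+\Lambda^3)/\rho$.

At a pivot with index $j$, the function $\rho^{j-d-1}(\lambda_{n+1}-\lambda_n)$ differs from $\lambda_{n+1}^j-\lambda_n^j$ by at most $2\Lambda^5/\rho$ in the sum norm. Subtract consecutive equations (4.4) and use (4.2) and (4.3). If all earlier tilts have norm at most $1$, we obtain
$$\tfrac12\Lambda^{-6}\|\xi_n\|\le2\Lambda^4\max_i\|\xi_i\|+4\Lambda^6/\rho,$$
where the maximum runs over $i<n$ with $\operatorname{rank}\ell_i<\operatorname{rank}\ell_n$. By induction,
$$\|\xi_n\|\le\Lambda^{16(1+\operatorname{rank}\ell_n)}/\rho\le\Lambda^{-8}.$$

**Step 3.** We identify the projections.

Let $x_n$ be the point nearest to $\bar x_n$ at which all the tilted active constraints vanish. Write $\bar x_n-x_n=\sum\gamma_\ell\nabla\tilde\ell$, summing over these constraints. The size bound gives $\sum|\gamma_\ell|\le2\Lambda\|\bar x_n-x_n\|$. Also,
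$$\|\bar x_n-x_n\|^2=\sum\gamma_\ell\tilde\ell(\bar x_n)\le\Lambda^{-7}\sum|\gamma_\ell|.$$
Thus $\|\bar x_n-x_n\|\le2\Lambda^{-6}$ and $\sum|\gamma_\ell|\le4\Lambda^{-5}<1$.

Every other constraint of $\mathcal L_n$ has $\tilde\ell(x_n)\le-\Lambda^{-1}+\Lambda^{-7}+4\Lambda^{-5}<0$. By (4.3) and (4.4), $Re-x_n$ is a positive combination of the active gradients. Fact 3 finishes the proof. ∎

We now build a long plan in which the gradient of each cut is close to the point being cut off.

**Proposition 4.2.** *Let $0<\varepsilon<1/100$ and $k\ge3$. There are integers $m\ge M\ge1/\varepsilon$ with $m=O(\varepsilon^{-6}k\ln k)$, and a plan in $E=\mathbb R^m$ with $N>2^k$ positions, size $m^{O(1)}$ and ranks at most $3$. Its initial family consists of the "walls" $\langle e_i,\cdot\rangle-s$, $1\le i\le m$, where $s=1/M$. Moreover, there are unit vectors $b_1,\dots,b_{N-1}$ such that, with $b_N=0$:*

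(a) *$\bar x_n=b_n+O(\varepsilon)$ for $n\le N$, while $\nabla\ell_n=b_n+O(\varepsilon)$ and $\ell_n(0)=O(\varepsilon)$ for $n<N$;*

(b) *$\langle b_n,b_{n'}\rangle\le O(\varepsilon)$ for $n\ne n'$, $|\langle b_n,b_{n+1}\rangle|=O(\varepsilon)$, and $b_{N-1}$ is orthogonal to every other $b_n$.*

*Proof.* Put
$$\tau=\frac{\varepsilon}{\sqrt k},\quad\beta=\varepsilon\tau,\quad Q=\lceil\varepsilon^{-2}\rceil,\quad M=\lceil\varepsilon^{-2}\sqrt{2k\ln k}\,\rceil,\quad W_r=18\Big(\frac1r+\frac1{\sqrt{r\ln k}}\Big).$$
Then $s\le\beta$, $M^2\beta^2\ge2\ln k$ and $\sum_{r\le k}W_r^2=O(1)$.

Let $\sigma_0=\sigma_1$ be the empty word. Let $\sigma_2,\sigma_3,\dots$ be the nonempty words of length at most $k$ in dictionary order, with each word preceding its extensions. Every proper prefix of $\sigma_{l+1}$ is a prefix of $\sigma_l$. The plan has stages $l=0,\dots,L$, where $L=2^k$, and stage $l$ represents the word $\sigma_l$.

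Let $r(\sigma,\pi)$ be the number of proper prefixes of $\sigma$ that are not prefixes of $\pi$. For fixed $\pi$ and $r$, at most $(k+1)2^{r+1}$ nonempty words $\sigma$ have $r(\sigma,\pi)=r$.

**Step 1.** We choose almost orthogonal directions.

Divide the coordinates of $y\in\mathbb R^{M^2Q}$ into $M^2$ blocks of length $Q$. We choose unit vectors $a_\sigma$, for $\sigma=\sigma_2,\dots,\sigma_{L+1}$, each having one entry $s$ in every block and zeros elsewhere. We require
$$\Big|\langle a_{\sigma_i},a_{\sigma_l}\rangle-\frac1Q\Big|<\beta\Big(1+\sqrt{\frac{r(\sigma_i,\pi)}{\ln k}}\Big)\qquad\text{for }2\le i<l\le L+1,\ \ \pi\in\{\sigma_{l-2},\sigma_{l-1}\}.\tag{4.5}$$

Choose the vectors successively, placing the nonzero entry of each block uniformly and independently. By Lemma 2.2, the probability that $a_{\sigma_l}$ violates (4.5) is at most
$$2\sum_{r\ge0}(k+1)2^{r+1}\cdot2k^{-4}\exp(-4r)<1.$$
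So the choice is possible.

Let $\bar y$ have all entries equal to $s/Q$. Then $\|\bar y\|\le\varepsilon$. For the chosen vectors put $\phi_\sigma(y)=\langle a_\sigma,y\rangle-1/Q$, so that $\phi_\sigma(\bar y)=0$. At the two ends, set $a_{\sigma_1}=a_{\sigma_{L+2}}=\bar y$.

**Step 2.** We define the cuts.

Introduce *control variables*
$$t_j\ \ (1\le j\le k),\qquad\theta_{j,\gamma}\ \ (1\le j\le k,\ \gamma\in\mathbb Z_{100}),\qquad\zeta_i\ \ (1\le i\le2k+2).$$
A control variable $v$ is stored in a Euclidean coordinate with value $s-\tau v$, so its wall says $v\ge0$. The space $E$ consists of the coordinates of $y$, these $O(k)$ coordinates, and four more to be added in Step 6.

Call $\sigma_i$, $2\le i\le L+2$, *current* at stage $l$ if $l\in\{i-2,i-1\}$, or if $l\ge i$ and $r(\sigma_i,\sigma_l)=0$. Each word is current during an interval of stages. The words current at stage $l$ are the nonempty words among the following:

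* $\sigma_{l+1}$ and $\sigma_{l+2}$;
* the prefixes of $\sigma_l$;
* their *left siblings*, obtained by replacing a final letter $2$ by $1$.

There are at most $2k+2$ of them. Giving each word a free variable when it becomes current, we assign to it one of the variables $\zeta_i$, denoted by $\zeta_\sigma$. Simultaneously current words then have different variables.

Let $\Gamma$ be as in Lemma 2.3. For a word $\sigma$ of length $j\ge1$, define
$$\begin{aligned}\Pi_\sigma&=\sum_{1\le i<j}W_{j-i}\,\theta_{i,\Gamma(\sigma|i)},\\ \ell_\sigma^+&=\phi_\sigma+\beta\,(2-\zeta_\sigma-\Pi_\sigma),\\ \ell_\sigma^-&=-\phi_\sigma+\beta\,(\zeta_\sigma-2+\sigma(j)-t_j-\Pi_\sigma).\end{aligned}\tag{4.6}$$
Together, these two cuts force $t_j\ge\sigma(j)$ wherever $\Pi_\sigma=0$.

Stage $l<L$ has two positions, $X_l$ and $X_l'$. At $X_l$ we make the cut $\ell^+_{\sigma_{l+2}}$, and at $X_l'$ the cut $\ell^-_{\sigma_{l+1}}$. Stage $L$ has only the position $X_L$. No cut is defined yet at $X_0'$, because $\sigma_1$ is empty. Step 6 will supply one.

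**Step 3.** We define the points.

At $X_l$ put $y=a_{\sigma_{l+2}}$, and at $X_l'$ put $y=2\bar y-a_{\sigma_{l+1}}$. At both points, put $t_j=\sigma_l(j)$ for $j\le|\sigma_l|$ and $t_j=0$ otherwise. Put $\theta_{|\pi|,\Gamma(\pi)}=0$ for every nonempty prefix $\pi$ of $\sigma_l$ or $\sigma_{l+1}$, and let all other $\theta_{j,\gamma}$ equal $1$.

Variables $\zeta_i$ that belong to no current word equal $2$. The others take the following values.

| Current word $\sigma$ | Value of $\zeta_\sigma$ |
|---|---|
| a prefix of $\sigma_l$ | $2+\phi_\sigma(y)/\beta$ |
| a left sibling of a prefix | $5/2+\phi_\sigma(y)/\beta$ |
| $\sigma_{l+1}$ | $4$ |
| $\sigma_{l+2}$ | $0$ at $X_l$, and $2+\phi_\sigma(y)/\beta$ at $X_l'$ |

By (4.5), both points satisfy
$$|\phi_\sigma(y)|<\beta\big(1+\sqrt{r(\sigma,\sigma_l)/\ln k}\,\big)\qquad\text{for }\sigma=\sigma_2,\dots,\sigma_l.\tag{4.7}$$
Moreover, $\phi_{\sigma_{l+1}}(y)<\beta$ at both points if $l\ge1$, and $|\phi_{\sigma_{l+2}}(y)|<\beta$ at $X_l'$. Hence every $\zeta_i$ lies in $[1,4]$, apart from the value $0$ in the table. All walls are satisfied, and the inactive ones have value at most $-s/2$.

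**Step 4.** We check the cuts that have already been made.

For a current word $\sigma$ we have $\Pi_\sigma=0$. Substitution in (4.6) gives:

* $\ell_\sigma^\pm=0$ for prefixes of $\sigma_l$;
* $\ell_\sigma^\pm=-\beta/2$ for their left siblings;
* $\ell^+_{\sigma_{l+1}}<-\beta$ at both points, and $\ell^+_{\sigma_{l+2}}=0$ at $X_l'$.

Every other cut made so far belongs to a word $\sigma$ that precedes $\sigma_l$ and has $r:=r(\sigma,\sigma_l)\ge1$. The two words first differ at $i_0=|\sigma|-r$, where $\sigma(i_0)=1$ and $\sigma_l(i_0)=2$.

Truncate or extend $\sigma_l$ to length $|\sigma|-1$ and apply Lemma 2.3. The labels differ at more than $r/2$ of the indices $i_0\le i<|\sigma|$. They differ at $i_0$ itself, by the case $r=1$ of that lemma.

At each of these indices, $\theta_{i,\Gamma(\sigma|i)}=1$, except possibly at $i=|\sigma_{l+1}|$. This exceptional index is not $i_0$, because $\sigma_l(i_0)=2$. So at least $\max\{1,\lfloor r/2\rfloor\}\ge r/3$ of these variables equal $1$, and
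$$\Pi_\sigma\ge rW_r/3=6+6\sqrt{r/\ln k}.$$
By (4.7),
$$\ell_\sigma^\pm\le\beta\big(1+\sqrt{r/\ln k}+2+2-\Pi_\sigma\big)\le-\beta.$$

**Step 5.** We define the lists and verify the pivots.

Let $p=|\sigma_l|$. For $j\le p$, let $U_j=\{\ell^+_{\sigma_l|j},\ell^-_{\sigma_l|j}\}$, and let $U_j'$ consist of the wall of $\theta_{j,\Gamma(\sigma_l|j)}$. For $j>p$, let $U_j$ consist of the wall of $t_j$. Both lists of stage $l$ begin with
$$U_1,U_1',\dots,U_p,U_p',U_{p+1},\dots,U_k.$$
If $l\ge1$, the next group is the wall of $\theta_{|\sigma_{l+1}|,\Gamma(\sigma_{l+1})}$. It has not been listed yet, since siblings have different labels.

At $X_l'$, the last group is $\{\ell^+_{\sigma_{l+2}}\}$. At $X_l$, the last group consists of the active walls of $y$, with weight $s$, and the wall of $\zeta_{\sigma_{l+2}}$, with weight $\varepsilon$. By Steps 3 and 4, these lists contain exactly the active constraints.

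Consider a linear combination of the active gradients. For a word $\sigma$ with an active cut, the component in the coordinate of $\zeta_\sigma$ is $\varepsilon$ times the difference of the coefficients of $\ell_\sigma^+$ and $\ell_\sigma^-$. If $\ell_\sigma^-$ is active, the component in the coordinate of $t_{|\sigma|}$ is $\varepsilon$ times its coefficient. The remaining active gradients are distinct coordinate vectors. This proves linear independence and, since $\varepsilon\ge s\ge1/m$, the size bound $m^{O(1)}$.

For the step from $X_l$ to $X_l'$, put $\sigma=\sigma_{l+2}$. The last group $G$ at $X_l$ satisfies
$$\nabla\ell_\sigma^+=g(G)-\beta\nabla\Pi_\sigma.$$
Here $\nabla\Pi_\sigma$ is a combination of gradients of walls listed earlier. Thus the step is a pivot, and $\ell_\sigma^+$ has rank $1$.

For the step from $X_l'$ to $X_{l+1}$, $l\ge1$, put $\sigma=\sigma_{l+1}$ and $j=|\sigma|$. The groups before $U_j$ are unchanged, and $U_j$ is replaced by $\{\ell_\sigma^+,\ell_\sigma^-\}$. We have
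$$\nabla\ell_\sigma^++\nabla\ell_\sigma^-=-\beta\nabla t_j-2\beta\nabla\Pi_\sigma.$$
If $\sigma(j)=1$, the old group is the wall of $t_j$, and (4.1) holds with $\alpha=\varepsilon$. Then $\ell_\sigma^-$ has rank $2$. If $\sigma(j)=2$, the old group belongs to the left sibling and has the same gradient sum. Then (4.1) holds with $\alpha=1$, and $\ell_\sigma^-$ has rank $3$.

**Step 6.** We add two special steps.

The first leads from $X_0'$ to $X_1$. The second leads from $X_L$ to a copy of $X_L$, which is the final position. For each of them in turn, add two coordinates $(v,v')$ with their walls, and use the cut $\ell=s-v+sv'$.

Before the special step, put $(v,v')=(0,s)$, except at the position being cut, where $(v,v')=(-1,s)$. Place the group $\{v'-s\}$ at the front of all these lists. After the step, put $(v,v')=(s,0)$ and place the group $\{\ell,\,v-s\}$ at the front.

The latter group has gradient sum $s\nabla v'$. So the special step is a pivot and its cut has rank $1$. All other pivots and the size bound are preserved.

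**Step 7.** We verify (a) and (b).

At a position cut by $\ell_\sigma^\pm$, take $b_n=\pm a_\sigma$. At a special step, take $b_n=-\nabla v$, and note that $y=\bar y$ there and at the final position.

The control coordinates contribute $O(\tau\sqrt k)=O(\varepsilon)$ to each point. They contribute $(\beta/\tau)\,O(1)=O(\varepsilon)$ to each gradient, because $\sum W_r^2=O(1)$. At the origin every control variable equals $s/\tau\le1$, so $\ell_\sigma^\pm(0)=O(1/Q+\beta\sqrt k)=O(\varepsilon)$. This proves (a).

By (4.5), the unit vectors $a_\sigma$ of distinct words have inner products $O(\varepsilon)$. The two cuts of one word are never consecutive, and each special direction is used once. This proves (b). ∎

## 5. THE LOWER BOUND FOR UNCONSTRAINED PROBLEMS

**Theorem 5.1.** *For every $q\in(0,1)$ there are $c,c',d_0>0$ with the following property. Let $d\ge d_0$, and let $\{\delta_n\}$ be given with $|\delta_n|\le q/150$. Then there are a unit vector $x_0$ and a function $f:\mathbb R^d\to\mathbb R$ such that:*

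(i) *$f$ is $(1-q)$-strongly convex with minimizer $0$, its gradient is $(1+q)$-Lipschitz, and $I-\nabla f$ is a $q$-contraction;*

(ii) *algorithm (1.1) with $C=\mathbb R^d$, $S=T=I$, $B=0$, $A=\nabla f$, $\mu=1$ and $x_{-1}=x_0$ satisfies*
$$\ln\frac1{\|x_n\|}\le c'd^5+n\exp\Big(-\frac{cd}{\ln d}\Big),\qquad n\ge0.\tag{5.1}$$

*Proof.* We construct an $O(\varepsilon)$-run that tends to $0$ and satisfies (5.1). If $\varepsilon$ is a small absolute multiple of $q$, Lemma 2.4 then gives the theorem with $f=\frac12\|\cdot\|^2-\varphi$.

Apply Proposition 4.2 with $k=\lfloor c_0d/\ln d\rfloor$. Choose $c_0=c_0(\varepsilon)>0$ so that $K:=m+M\le d$ for large $d$. In $\mathbb R^d$, choose a unit vector $e$, a copy of $E$ and a subspace $E'$ of dimension $M-1$, all mutually orthogonal. The remaining task is to make the algorithm create the walls itself.

**Step 1.** We define the points that create the walls.

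Put $h=1+s$. Let $v_1,\dots,v_M\in E'$ be the vertices of a regular simplex with
$$\sum_r v_r=0,\qquad\|v_r\|^2=\frac{M-1}{M+1},\qquad\langle v_r,v_{r'}\rangle=-\frac1{M+1}\quad(r\ne r').$$
Define
$$p_0=2he,\qquad p_i=h(e+e_i)\ \ (1\le i\le m),\qquad p_{m+r}=h(e+v_r)\ \ (1\le r\le M).$$
Represent $H(p)$ by the constraint $\ell[p]=(\langle p,\cdot\rangle-\|p\|^2/2)/\langle p,e\rangle$. In the three cases,
$$\ell[p_0]=\langle e,\cdot\rangle-h,\qquad\ell[p_i]=\langle e+e_i,\cdot\rangle-h,\qquad\ell[p_{m+r}]=\langle e+v_r,\cdot\rangle-1.\tag{5.2}$$

Let $F_i$ be the common zero set of $\ell[p_0],\dots,\ell[p_{i-1}]$. By (5.2), $p_i\in F_i$ for $1\le i\le K$.

The vectors $p_0,\dots,p_{K-1}$ are linearly independent. For $1\le i<K$, the Gram–Schmidt process gives $p_i=o_i+\rho_{i,0}u_i$, where $o_i\in\operatorname{span}(p_0,\dots,p_{i-1})$, $\rho_{i,0}>0$, and $e,u_1,u_2,\dots$ are orthonormal. For $i\le m$ we have $o_i=he$ and $u_i=e_i$. For $i>m$ we have $o_i\in he+E'$ and $u_i\in E'$.

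Moreover, $h\le\|o_i\|\le2$ and $\frac12\le\rho_{i,0}\le2$. For $i=m+r$, the lower bound on $\rho_{i,0}$ follows by taking the inner product with $v_r-v_M$, which is orthogonal to $p_0,\dots,p_{i-1}$.

Define
$$\rho_{i,l+1}=\rho_{i,l}+\sqrt{\rho_{i,l}^2+\|o_i\|^2},\qquad p_{i,l}=o_i+\rho_{i,l}u_i\in F_i.$$
On $F_i$ we have $\langle o_i,x\rangle=\|o_i\|^2$. Therefore
$$\ell[p_{i,l+1}](x)=\frac{\rho_{i,l+1}}h\big(\langle u_i,x\rangle-\rho_{i,l}\big)\ \text{ on }F_i,\qquad\langle u_i,x\rangle\le\frac{\rho_{i,0}}2\ \text{ on }F_{i+1}.\tag{5.3}$$

Choose $\Theta=\Theta(\varepsilon)\ge4$ so that every number at least $\Theta$ is an integer power of a number in $[2,2+\varepsilon]$. Put $h_K=h$. For $i=K-1,\dots,1$, let $l_i$ be the least index with
$$h_i:=h+\rho_{i,l_i}\ge\Theta h_{i+1}.$$
Finally, put $h_0=\Theta h_1$. Since $2\rho_{i,l}\le\rho_{i,l+1}\le2\rho_{i,l}+2$, we have $h_i\le3\Theta h_{i+1}$. Hence $\ln h_0=O_\varepsilon(d)$ and $l_i=O_\varepsilon(d)$.

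**Step 2.** We assemble a plan in $\mathbb R^d$.

Its initial family consists of $\ell_0=\ell[p_0]$ and the *far constraints* $\langle e+u_i,\cdot\rangle-h_i$, $1\le i<K$. Its first positions are
$$p_{1,l_1},\dots,p_{1,0},\quad p_{2,l_2},\dots,p_{2,0},\quad\dots,\quad p_{K-1,0},\quad p_K.$$
At each of these points $p$, the cut is $\ell[p]$.

The list at $p_{i,l}$ consists of the singletons $\{\ell[p_0]\},\dots,\{\ell[p_{i-1}]\}$ and one more singleton. This last one is the $i$th far constraint if $l=l_i$, and $\ell[p_{i,l+1}]$ otherwise. The list at $p_K$ is $\{\ell[p_0]\},\dots,\{\ell[p_{K-1}]\}$.

By (5.3) and the orthogonality of the $u_i$, the listed constraints are active and all other constraints present have value at most $-1/4$. Each step up to $p_K$ is a pivot at the last group. Indeed, modulo $\operatorname{span}(p_0,\dots,p_{i-1})$, both the old and the new gradient are positive multiples of $u_i$.

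After $p_K$ we append the plan of Proposition 4.2. Replace each point $\bar x_n$ by $e+\bar x_n$ and each constraint $\ell$ by
$$\hat\ell(x)=\langle e,x\rangle-1+\ell(P_Ex).\tag{5.4}$$
The walls become the constraints $\ell[p_1],\dots,\ell[p_m]$, which are already present. Place the group $G_*=\{\ell[p_{m+1}],\dots,\ell[p_K]\}$ at the front of each list.

The members of $G_*$ vanish on $e+E$, and $g(G_*)=Me$. Hence the step from $p_K$ is a pivot at the first group, and all later steps remain pivots.

The other earlier constraints are inactive at $x=e+\bar x_n$. We have $\ell_0(x)=-s$, and each far constraint has value at most $h-h_i\le-1/2$. For $p=p_{i,l}$ with $l\ge1$, we have $\|p\|^2\ge2\|p_i\|^2\ge4h$. Thus
$$\langle p,x\rangle\le h+s\|p\|\le\big(\tfrac14+\tfrac s2\big)\|p\|^2,$$
and $\ell[p](x)\le-1/2$.

There are $O_\varepsilon(d^2)$ cuts up to $p_K$, so all ranks are $O_\varepsilon(d^2)$. Up to $p_K$, the active gradients are triangular in $e,u_1,u_2,\dots$, with diagonal entries at least $1/4$ and all entries $O(h_0)$. Afterwards, the gradients in $G_*$ are orthogonal to $E$ and have Gram matrix at least $I/2$, and the other gradients are controlled through their components in $E$. So the plan has size at most $\Lambda=\exp(O_\varepsilon(d^2))$, and we may take $\Lambda\ge1/\varepsilon$.

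Up to $p_K$, the pole of each cut equals the point being cut. Afterwards, the pole and the point are both $e+b_n+O(\varepsilon)$, by fact 1 and Proposition 4.2(a).

**Step 3.** We construct one round of the run.

We claim that some $R_0=\exp(O_\varepsilon(d^5))$ has the following property. Let $R\ge R_0$. Let $\Omega$ be a polyhedron that contains the ball of radius $0.6h_0$ about $0$, with $P_\Omega(Re)=h_0(e+O(\varepsilon))$. Then more than $2^k$ half-spaces can be added, one at a time, so that:

* each pole $p$ has norm at least $1.2$ and is within $O(\varepsilon)\|p\|$ of the current projection of $Re$;
* all new projections have norm between $1/2$ and $0.6h_0$;
* the last projection is $e+O(\varepsilon)$, with a constant independent of the one in the hypothesis.

Choose a decreasing sequence of heights from $h_0$ to $h$ that contains every $h_i$ and has consecutive ratios in $[2,2+\varepsilon]$. Suppose that the current projection is $t(e+O(\varepsilon))$ for one of these heights $t$, and that the next height is $t'>h$.

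Put $x'=t'(e+u_i)$ if $t'=h_i$, and $x'=t'e$ otherwise. Add the half-space
$$\langle Re-x',\,x-x'\rangle\le0.\tag{5.5}$$
Its pole is $2t'e+O(h_0^2/R)$, and the projection of $Re$ onto it is $x'$.

If $t'=h_i$, add $H(x')$ next. This is the $i$th far constraint. In the plane spanned by $e$ and $u_i$, the boundaries of these two half-spaces meet at a point $x''=h_ie+O(h_0^2/R)$. Write
$$x'-x''=a\,\frac{Re-x'}{\|Re-x'\|}+b\,(e+u_i).$$
Then $(a,b)=(-h_i,h_i)+O(h_0^2/R)$. Hence $Re-x''$ is a positive combination of the two normals, and $x''$ is the projection onto the intersection of the two half-spaces.

When the next height is $h$, all far constraints are present. Apply Lemma 4.1 to the plan of Step 2, and add the tilted $\ell_0$ followed by the tilted cuts. We take $R_0$ above the threshold of that lemma and above $h_0^2/\varepsilon$, which is possible with $\ln R_0=O_\varepsilon(d^5)$.

These points are the projections onto the full intersections, because they satisfy all earlier constraints:

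* They have norm at most $0.6h_0$, so they lie in $\Omega$.
* On this ball, (5.5) reads $\langle e,x\rangle\le t'+O(\varepsilon)$. All later points other than $x'$ and $x''$ have $\langle e,x\rangle\le t'/2+O(\varepsilon)$.
* At the heights below $h_i$ that precede the plan, $\langle e+u_i,x\rangle\le h_i/2+O(\varepsilon)$. During the plan, the far constraints are covered by Lemma 4.1.

All gradients in the plan have norm at least $1$. The tilts therefore change the poles by a relative amount $O(\varepsilon)$, and the points move by at most $\varepsilon$. Up to these errors, all poles have norm at least $\sqrt2$ and all points have norm at least $1$. The last point is $e+\bar x_N+O(\varepsilon)=e+O(\varepsilon)$. This proves the claim.

**Step 4.** We repeat the rounds.

Start with $x_0=e$, and take each pole equal to the current iterate. This gives $x_n=2^{-n}e$. Stop at the least $n_0$ with $2^{n_0}\ge R_0$. After dilation by $2^{n_0}h_0$, Step 3 applies.

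At the end of the round, the polyhedron contains the ball of radius $0.6$, by fact 1. After a further dilation by $h_0$, Step 3 applies again with a larger $R$. Continuing, we obtain an $O(\varepsilon)$-run that tends to $0$.

An iterate $x_n$ of the $i$th round satisfies $n\ge(i-1)2^k$ and $\|x_n\|\ge2^{-n_0-1}h_0^{-i}$. Hence, for every $n$,
$$\ln\frac1{\|x_n\|}\le O_\varepsilon(d^5)+n\,2^{-k}\ln h_0.$$
Since $\ln h_0=O_\varepsilon(d)$, this gives (5.1) for large $d$. ∎

**Remark 5.1.** (i) By (5.1), the error is at least $\exp(-c'd^5-1)$ during the first $\exp(cd/\ln d)$ iterations. So no iteration bound is polynomial in $d$ and the number of digits. On the same function, gradient descent with unit step multiplies the error by at most $q$ in every iteration.

(ii) All iterates lie in the unit ball. Thus Theorem 5.1 also holds for every closed convex $C$ containing that ball, such as the boxes used in the experiments of [3].

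## 6. THE LOWER BOUND FOR LARGE INERTIAL PARAMETERS

**Theorem 6.1.** *For every $\bar\delta\in(0,1)$ there are $q\in(0,1)$ and $c,d_0>0$ with the following property. Let $d\ge d_0$, and let $\{\delta_n\}\subset(0,\bar\delta]$ be given. Then there are a polyhedral cone $C\subset\mathbb R^d$ with fewer than $d$ facets, points $x_{-1},x_0\in C$, and a $q$-contraction $V$ with $V0=0$, such that the instance defined by $V$ satisfies*
$$\liminf_{n\to\infty}\|x_n\|^{1/n}\ge1-\exp(-cd/\ln d).$$

*Proof.* Let $\varepsilon$ be small in terms of $\bar\delta$, and choose $k$, $E$ and $e$ as in Section 5. Put
$$C=\{x:\langle e_i,x\rangle\le s\langle e,x\rangle,\ 1\le i\le m\}.$$

Lift the points and cuts of Proposition 4.2 as in (5.4). Use the constraints of $C$ as the walls, and place $\{\ell_0\}$, with $\ell_0=\langle e,\cdot\rangle-1$, at the front of every list. The constraints of $C$ differ from the lifted walls by multiples of $\ell_0$, so this is a plan. Let $R_0$ be its threshold in Lemma 4.1, with $\Lambda\ge1/\varepsilon$.

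**Step 1.** We prescribe the half-spaces.

Choose $R\ge\max\{R_0,30/\delta_1\}$. Put $x_0=Re$ and $x_{-1}=x_0+(x_0-2e)/\delta_0$. Both points lie in $C$, and $w_0=2e$.

Let $\gamma=\frac12-\sqrt\varepsilon$. In round $i=0,1,\dots$, apply Lemma 4.1 with $R\gamma^{-i}$, and add the tilted constraints $\ell_0,\dots,\ell_{N-1}$ after dilation by $\kappa=\gamma^i$. The resulting iterates are
$$\kappa\,(e+b_j+O(\varepsilon)),\qquad j=1,\dots,N.$$
Earlier rounds do not interfere. The half-spaces of a round with scale $\kappa$ contain the ball of radius $\kappa(1/\sqrt2-O(\varepsilon))$, whereas the iterates of later rounds have norm at most $\gamma\kappa(\sqrt2+O(\varepsilon))$.

We insert one idle step at $n=1$. There $\|w_1\|\ge27$, and we set $z_1=0$. The half-space $H(w_1)$ contains $x_1$ and all later iterates, so $x_2=x_1=w_2$.

For $n\ne1$, let $z_n$ be the reflection of $w_n$ in the boundary of the half-space prescribed at step $n$.

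**Step 2.** We compute the reflections.

Put $D_n=w_n-z_n$ and $Z_n=w_n+z_n$. Suppose that $x_n$ has index $j$ in a round with scale $\kappa$, and write $\delta=\delta_n$. Up to errors $O(\sqrt\varepsilon)$, the prescribed half-space is $H(\kappa(e+b_j))$. The preceding iterate is $\kappa(e+b_{j-1})$ if $j>1$, and $2\kappa e$ if $j=1$ in any round after the first. Proposition 4.2(b) gives the following values, with the same errors.

| Index | $D_n/\kappa$ | $Z_n/\kappa$ |
|---|---|---|
| $j=1$ | $e+b_1$ | $(1-2\delta)e+(1+2\delta)b_1$ |
| $1<j<N$ | $(1+\delta)(e+b_j)$ | $(1-\delta)e+(1+\delta)b_j-2\delta b_{j-1}$ |
| $j=N$ | $e$ | $e-2\delta b_{N-1}$ |

Step $n=0$ fits the last row with $\delta=0$ and $\kappa=1/\gamma$. Step $n=2$ fits the first row with $\delta=0$.

In every row, $D_n=\kappa\alpha(e+b_j)$ with $1\le\alpha\le1+\bar\delta$. Thus $w_n$ lies outside the prescribed half-space, which is therefore the one that (1.1) forms from $w_n$ and $z_n$. Up to $O(\sqrt\varepsilon)\kappa$, the table and Proposition 4.2(b) also give
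$$\langle e+b_j,Z_n\rangle=\kappa\|e+b_j\|^2,\qquad\langle e+b_{j'},Z_n\rangle\le\kappa\alpha\ \ (j'\ne j),\qquad\langle e,Z_n\rangle\le\kappa(2-\alpha).\tag{6.1}$$

**Step 3.** We show that $w_n\mapsto z_n$, $0\mapsto0$ is a contraction.

Take distinct $n,n'\ne1$, and mark the quantities for $n'$ with primes. Put $\kappa_*=\max\{\kappa,\kappa'\}$ and
$$\Delta=\|w_n-w_{n'}\|^2-\|z_n-z_{n'}\|^2=\langle D_n-D_{n'},Z_n-Z_{n'}\rangle.$$
By (6.1), the following estimates hold up to $O(\sqrt\varepsilon)\kappa_*^2$.

* If $j=j'$, we may assume $\kappa'\le\kappa/2$. Then
$$\Delta=\|e+b_j\|^2(\alpha\kappa-\alpha'\kappa')(\kappa-\kappa')\ge\tfrac14(1-\bar\delta)\kappa_*^2.$$
* If $j\ne j'$ and both are smaller than $N$, then
$$\Delta\ge2\alpha\kappa^2+2\alpha'\kappa'^2-2\alpha\alpha'\kappa\kappa'\ge\alpha(2-\alpha')\kappa^2+\alpha'(2-\alpha)\kappa'^2\ge(1-\bar\delta)\kappa_*^2.$$
* If $j<N=j'$, then
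$$\Delta\ge2\alpha\kappa^2+\kappa'^2-2\kappa\kappa'\ge\tfrac13\kappa_*^2.$$

For small $\varepsilon$, we conclude that $\Delta\ge\frac15(1-\bar\delta)\kappa_*^2$. Since $\|w_n-w_{n'}\|\le6\kappa_*$, the Lipschitz inequality holds with
$$q^2=1-(1-\bar\delta)/180.$$

It also holds between $w_n$ and $0$, because $\langle D_n,Z_n\rangle\ge(1-O(\sqrt\varepsilon))\kappa^2$. It holds for pairs involving $w_1$, because $\|w_1\|\ge27$, $z_1=0$, and all other $w_n,z_n$ have norm at most $3$. Lemma 2.1 now provides $V$.

**Step 4.** We estimate the rate.

For $n\ge1$, the iterate $x_n$ belongs to a round $i\le n/N$, so $\|x_n\|\ge\frac12\gamma^{n/N}$. Since $\gamma\ge1/3$ and $N>2^k$,
$$\liminf_{n\to\infty}\|x_n\|^{1/n}\ge3^{-1/N}\ge1-2^{1-k}.$$
The choice of $k$ gives the result. ∎

**Remark 6.1.** (i) For $x_{-1}=x_0$ and $|\delta_n|\le\min\{q/150,(1-q)^2/32\}$, Theorems 3.1 and 5.1 determine the logarithm of the worst-case cost per digit up to a factor of order $\ln d$. We do not know whether this factor can be removed. We also do not prove an upper bound for inertial parameters outside the range of Theorem 3.1.

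(ii) The lower bounds are worst-case statements in exact arithmetic. Their mappings depend on the prescribed sequence $\{\delta_n\}$. They leave open a polynomial bound for affine mappings or for random data.
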